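# Fare Zone Assignment on Trees under Bounded Congestion: A Shorter Proof by Greedy Colouring

Claude

*Autonomous unpublished manuscript*

**Abstract**

In fare zone assignment with hard budgets, one seeks a heaviest set of edges of a tree that meets each given path in no more edges than the budget of that path. Ferudun classified the approximability of this problem, for nonnegative weights, in terms of the congestion $k$. We give a shorter proof of that classification. The new step is the upper bound: subdivide the tree according to an optimal fractional solution, colour it greedily from the root downwards, and keep the heaviest colour class. On trees this gives the deterministic ratio $(k+1)/2+\varepsilon$ for all budgets, in time polynomial in the input size and $1/\varepsilon$. It replaces the three approximation papers on which the original proof relies. It also shows that the integrality gap on trees is exactly $(k+1)/2$, where Fiorini, Luqué, Pabst and Peis had the upper bound $k/2+1$. The case $k\le2$ and the lower bounds follow by two standard reductions, which we prove. As in the original proof, Edmonds' matching algorithm and the hardness theorems for independent set, with their complexity assumptions, are cited and not reproved.

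## 1 Introduction

### 1.1 The problem

Let $G=(V,E)$ be a tree. Each of $m$ *commodities* has a path $P_i\subseteq E$, a weight $w_i\ge0$ and an integer budget $u_i\ge0$. An edge has the weight $w_e=\sum_{i:\,e\in P_i}w_i$. The task is to choose a set $F$ of zone borders that attains

$$\mathrm{OPT}=\max\Big\{\,w(F)=\sum_{e\in F}w_e\ :\ F\subseteq E,\ \ |F\cap P_i|\le u_i\ \text{ for all } i\,\Big\}.\tag{1}$$

The *congestion* is the largest number of commodities that use one edge, and $\mathrm{FZ}_k$ denotes problem (1) with congestion at most $k$. Peis, with Pabst, Kauther and Fiorini, asked how well $\mathrm{FZ}_k$ can be approximated [RSW25, p. 2992]. Ferudun [Fer26] answered this up to polylogarithmic factors in $k$.

### 1.2 Results

We prove all five parts of Ferudun's theorem.

**Theorem 1.1** ([Fer26, Theorem 1.1]). *Consider problem (1), on trees and with nonnegative weights.*

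- **(a)** *$\mathrm{FZ}_2$ is a maximum-weight simple $b$-matching problem and has an exact polynomial-time algorithm. This remains true if the $P_i$ are paths in any graph, or any sets such that no element lies in more than two of them.*
- **(b)** *$\mathrm{FZ}_3$ is strongly NP-hard and APX-hard, even on stars where every commodity has two edges, weight 1 and budget 1.*
- **(c)** *For each $k\ge1$, polynomial-time algorithms approximate $\mathrm{FZ}_k$ within $8k$ and $2k+o(k)$ in expectation, and within $ek+o(k)$ deterministically. If all budgets are 1, the ratio $\frac{k+1}2+\varepsilon$ is attainable for each fixed $\varepsilon>0$.*
- **(d)** *There are constants $C,c>0$ such that, for all sufficiently large $k$, the following holds for $\mathrm{FZ}_k$ on stars with all budgets 1. No polynomial-time algorithm has ratio $k/(C\log^4k)$ unless $\mathrm P=\mathrm{NP}$. None has ratio $ck/\log^2k$ if the Unique Games Conjecture holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*
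- **(e)** *Let $\varepsilon>0$. A polynomial-time algorithm with ratio $|E|^{1-\varepsilon}$ on stars of unbounded congestion would imply $\mathrm P=\mathrm{NP}$, and hence $\mathrm{NP}=\mathrm{ZPP}$. On every instance, the best feasible set of at most one edge has ratio $|E|$.*

All four ratios in (c) come from one algorithm, which proves more. Let LP be the value of the relaxation

$$\max\Big\{\sum_{e\in E}w_ex_e\ :\ x\in[0,1]^E,\ \ \sum_{e\in P_i}x_e\le u_i\ \text{ for all } i\Big\}.\tag{2}$$

**Theorem 1.2.** *Let $k\ge1$. Consider (1) on trees of congestion at most $k$, with arbitrary budgets and arbitrary nonnegative rational edge weights.*

- **(i)** *For every $\varepsilon>0$, a deterministic algorithm attains the ratio $\frac{k+1}2+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$, even if $k$ is not fixed.*
- **(ii)** *$\mathrm{LP}\le\frac{k+1}2\,\mathrm{OPT}$, and for every $k$ this factor is best possible.*

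Table 1 lists everything the proof uses. No lemma of [Fer26] is assumed.

| part | proved here | cited |
|---|---|---|
| (a) | a reduction to matching (Section 3) | weighted matching in polynomial time |
| (b), (d), (e) | a reduction from independent set (Section 4) | hardness of independent set |
| (c) | a greedy colouring (Section 5) | linear programming in polynomial time |

*Table 1: The ingredients of the proof of Theorem 1.1.*

### 1.3 What is new, what is known, and what remains open

The simplification lies in part (c). Ferudun derives it from the randomized rounding algorithms of [BKNS12, BSSX20], a derandomization of the former, and Berman's local search [Ber00].

The closest work is that of Fiorini, Luqué, Pabst and Peis [FLPP26], which offers three other approaches.

1. They show that the feasible sets form a $k$-exchange system. The greedy algorithm has ratio $k$ [Mes06], and the local search of [FNSW11] has ratio $(k+1)/2+\varepsilon$. That search uses Berman's squared-weight potential and charging argument, and it takes time exponential in $k$.
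2. On trees they round (2) with ratio $k/2+1$. They split the commodities into pieces of budget 1, repeatedly find an edge whose neighbourhood has small fractional mass, and apply the fractional local ratio method.
3. On trees and for fixed $k$ they obtain the ratio $\lceil(k+1)/3\rceil$. This is better than ours, but the degree of the running time may depend on $k$.

We share two ideas with their second approach. One is the splitting into pieces of budget 1. The other is to count a neighbourhood as one ascending path plus several descending ones [FLPP26, Lemma 1]. Decomposing a scaled fractional solution into colour classes is also an established method. It is used for flows in trees in [CMS07], and colouring is used for independent sets in [Hoc83].

What we add is to split the paths *inside* edges and to process the subdivided tree *by depth*. The first choice handles all budgets at once and without loss. The second makes each descending path no longer than the corresponding ascending one. A single pass of greedy colouring then suffices, with no exchange property, potential function or local ratio recursion. Theorem 1.2(ii) closes the interval $[(k+1)/2,\ k/2+1]$ that [FLPP26] leaves for the integrality gap.

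Sections 3 and 4 contain no new idea. The gadget in Section 3 is Tutte's [Tut54], in a form that needs less accounting than the variant in [Fer26]. The reduction in Section 4 is essentially that of [Fer26], and the hardness theorems it transfers are also used there. Remark 4.2 explains why hardness results of this strength cannot be avoided. The polylogarithmic gap between (c) and (d) remains open. We do not treat the different model of [HKP+25], in which budgets may be exceeded.

## 2 The model

A set $F\subseteq E$ is *feasible* if it satisfies the constraints of (1). An algorithm has *ratio* $\rho$ if it returns a feasible set of weight at least $\mathrm{OPT}/\rho$. All input numbers are rational.

The algorithms below accept any edge weights $w_e\ge0$, whether or not they come from commodity weights. Several commodities may share a path. Once the edge weights are computed, only the smallest budget on that path matters. Hence the results are the same if the congestion counts distinct paths.

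Subsets of feasible sets are feasible. If $W$ is the largest weight of a feasible set of at most one edge, then $W\le\mathrm{OPT}\le|E|\,W$. This proves the last sentence of Theorem 1.1(e).

## 3 Congestion at most two

A *simple $b$-matching* in a multigraph is an edge set with at most $b(v)$ edges at each vertex $v$.

*Proof of Theorem 1.1(a).* Let the $P_i$ be any subsets of $E$ such that each element lies in at most two of them. Add singletons with budget 1 until each element lies in exactly two sets, keeping the weights $w_e$. This does not change feasibility. View each element as an edge joining the indices of its two sets. The feasible sets are then the simple $b$-matchings for $b(i)=u_i$.

To find a heaviest one, put $d_i=\max(0,|P_i|-u_i)$, $D=\sum_id_i$ and $L=1+w(E)$. Build a graph as follows.

- For each $e$, with sets $P_i$ and $P_j$, create two *ports* $(e,i)$ and $(e,j)$. Join them by a *link* of weight $w_e$.
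- For each $i$, create $d_i$ *plugs*. Join each of them to all ports $(e,i)$, $e\in P_i$, by edges of weight $L$.

A set $F$ is feasible exactly when $|P_i\setminus F|\ge d_i$ for all $i$. This holds exactly when the links of $F$ can be completed by plug edges to a matching that covers every plug. Such a matching weighs $LD+w(F)$, and one exists because $\emptyset$ is feasible. A matching that misses a plug weighs at most $L(D-1)+w(E)<LD$. So the links of a maximum-weight matching give an optimal $F$. Edmonds' algorithm [Edm65] finds a maximum-weight matching of any graph in polynomial time. ∎

## 4 Stars and independent sets

**Lemma 4.1.** *Let $d\ge1$, and let $H$ be a graph of maximum degree at most $d$. In time polynomial in $d$ and the size of $H$ one can build an instance of $\mathrm{FZ}_d$ on a star, with all commodity weights and budgets 1, such that:*

- *the edges of the star are the vertices of $H$, and each has weight $d$;*
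- *the feasible sets are the independent sets of $H$;*
- *if $H$ is $d$-regular, every commodity has two edges.*

*Proof.* Take one spoke for each vertex of $H$. For each edge $ab$ of $H$, take a commodity on the spokes $a$ and $b$. For each vertex $a$, take $d-\deg_H(a)$ commodities on the spoke $a$ alone. Every spoke now carries exactly $d$ commodities. Those with one spoke impose nothing, and the others forbid exactly the adjacent pairs. ∎

We use the following published results on maximum independent set in unweighted graphs.

- **(H1)** The problem is NP-hard and APX-hard on cubic graphs [AK00].
- **(H2)** There is $C>0$ such that, for all sufficiently large $d$, no polynomial-time algorithm has ratio $d/(C\log^4d)$ on graphs of maximum degree at most $d$, unless $\mathrm P=\mathrm{NP}$ [Cha16].
- **(H3)** There is $c>0$ such that, for all sufficiently large $d$, no polynomial-time algorithm has ratio $cd/\log^2d$ on these graphs, if the Unique Games Conjecture holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ [AKS11].
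- **(H4)** For each $\varepsilon>0$, no polynomial-time algorithm has ratio $n^{1-\varepsilon}$ on $n$-vertex graphs, unless $\mathrm P=\mathrm{NP}$. This is the clique theorem of [Zuc07], applied to the complement graph.

*Proof of Theorem 1.1(b), (d), (e).* Lemma 4.1 keeps the solutions and multiplies all their values by $d$. It therefore preserves optimal solutions and approximation ratios.

For (b), apply it with $d=3$ to (H1). All commodity weights and budgets are 1, so the NP-hardness is strong. For (d), apply it with $d=k$ to (H2) and (H3). For (e), apply it with $d=n$ to (H4), noting that the star has $n$ edges. Finally, $\mathrm P=\mathrm{NP}$ implies $\mathrm{NP}=\mathrm{ZPP}$ because $\mathrm P\subseteq\mathrm{ZPP}\subseteq\mathrm{NP}$. The upper bound in (e) was proved in Section 2. ∎

**Remark 4.2.** Take an instance of $\mathrm{FZ}_k$ on a star. Delete the spokes used by commodities of budget 0, and join two remaining spokes if they form a commodity of budget 1. What results is weighted independent set in a graph with at most $|E|$ vertices and maximum degree at most $k$. So any proof of (b), (d) and (e) also proves the corresponding hardness of weighted independent set.

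## 5 Upper bounds: colouring by depth

**Lemma 5.1.** *Let $G$ be a tree with congestion at most $k$, where $k\ge1$. Let $N\ge1$ and $z_e$, $e\in E$, be integers with*

$$0\le z_e\le N\quad\text{for all } e,\qquad\qquad\sum_{e\in P_i}z_e\le Nu_i\quad\text{for all } i.$$

*Put $q=\lfloor(k+1)N/2\rfloor$. Then there are feasible sets $F_1,\dots,F_q$ such that each edge $e$ lies in exactly $z_e$ of them. They can be found in time polynomial in $k$, $N$ and the input size.*

*Proof.* Root $G$ at any vertex. Subdivide each edge $e$ into $z_e$ edges, called *segments*; if $z_e=0$, contract $e$. In the resulting rooted tree, $P_i$ has become a path of at most $Nu_i$ segments. Cut it into at most $u_i$ subpaths of at most $N$ segments each, called *blocks*. Every segment lies in at most $k$ blocks.

Call two segments *related* if they lie in a common block or come from the same edge. The *depth* of a segment is the distance from the root to its lower end. For a segment $s$, let $R(s)$ be the set of segments that are related to $s$ and no deeper than $s$, including $s$ itself. We claim that

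$$|R(s)|\le(k+1)N/2.\tag{3}$$

A block $B$ through $s$ descends from its highest vertex in at most two branches. Let $U_B$ consist of the segments from that vertex down to and including $s$. Let $D_B$ consist of the segments of the other branch that are no deeper than $s$. Then $B\cap R(s)=U_B\cup D_B$, and

$$|D_B|\le|U_B|,\qquad|U_B|+|D_B|\le N,\qquad\text{so}\qquad|D_B|\le N/2.$$

The sets $U_B$ are nested, since all of them climb from $s$ towards the root. A block with the largest $U_B$ covers at most $N$ segments of $R(s)$, and every other block through $s$ adds at most its $D_B$. Together these blocks cover at most $N+(k-1)N/2$ segments of $R(s)$.

Let $e$ be the edge from which $s$ comes. If some block through $s$ contains the top segment of $e$, then the blocks through $s$ cover all of $R(s)$, and (3) follows. Otherwise every block through $s$ has its highest vertex in the interior of $e$, where the tree does not branch. Then $R(s)$ consists of segments of $e$, and $|R(s)|\le N$. This proves (3).

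Now colour the segments in order of nondecreasing depth, giving related segments different colours. By (3), each segment is related to at most $q-1$ earlier ones, so the colours $1,\dots,q$ suffice. Let $F_j$ be the set of edges that have a segment of colour $j$. The segments of $e$ have distinct colours, so $e$ lies in exactly $z_e$ of these sets. Each block contains the colour $j$ at most once, so $|F_j\cap P_i|\le u_i$. There are at most $N|E|$ segments, which gives the time bound. ∎

*Proof of Theorem 1.2.* Put $\rho=(k+1)/2$. Compute a rational optimal solution $x$ of (2) in polynomial time [Kha80]. For any integer $N\ge1$, the numbers $z_e=\lfloor Nx_e\rfloor$ satisfy the hypotheses of Lemma 5.1. The heaviest set $F$ among $F_1,\dots,F_q$ has

$$w(F)\ \ge\ \frac1q\sum_ew_ez_e\ \ge\ \frac1\rho\sum_ew_e\,\frac{\lfloor Nx_e\rfloor}N.\tag{4}$$

(i) We may assume $k\le\max(m,1)$, since the congestion is at most $m$. If $x_e>0$, no commodity through $e$ has budget 0. Then $\{e\}$ is feasible and $w_e\le\mathrm{OPT}$. Hence the last sum in (4) is at least

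$$\mathrm{LP}-\frac{|E|}N\,\mathrm{OPT}\ \ge\ \Big(1-\frac{|E|}N\Big)\mathrm{OPT}.$$

Let $N$ be the least integer greater than $|E|(\rho+\varepsilon)/\varepsilon$. Then $1-|E|/N\ge\rho/(\rho+\varepsilon)$, so $w(F)\ge\mathrm{OPT}/(\rho+\varepsilon)$. The running time is polynomial in the input size and $1/\varepsilon$.

(ii) Let $N$ be a common denominator of the $x_e$. Then (4) gives $\mathrm{OPT}\ge\mathrm{LP}/\rho$. For tightness we use the standard example, also noted in [Fer26]. Apply Lemma 4.1 to $H=K_{k+1}$ with $d=k$. Here $\mathrm{OPT}=k$, while $x\equiv\frac12$ is feasible for (2) and has value $\rho k$. ∎

*Proof of Theorem 1.1(c).* The statement for budgets 1 is a special case of Theorem 1.2(i). For arbitrary budgets take $\varepsilon=\frac12$. The algorithm is deterministic and has ratio $k/2+1\le2k$, so it meets the other three guarantees. ∎

This completes the proof of Theorem 1.1.

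**Remark 5.2** (other host graphs). Theorem 1.1(c) concerns trees, but [Fer26, Theorem 5.1] records its ratios for arbitrary set families too. The first three ratios follow in that setting from the same colouring. Make $z_e$ copies of each element, and group the copies in $P_i$ arbitrarily into at most $u_i$ blocks of size at most $N$. Each copy is related to fewer than $(k+1)N$ others, so greedy colouring in any order gives the ratio $k+1+\varepsilon$. With all budgets 1, the general problem is weighted packing of sets of size at most $k$. Its ratio $(k+1)/2+\varepsilon$, for fixed $k$, is Berman's theorem [Ber00], and outside trees we offer no new proof of it.

**Scope and priority.** Theorem 1.1 is due to Ferudun. The contribution of this note is Lemma 5.1 and its consequence, Theorem 1.2. The comparison with [FLPP26] rests on the main text of that paper, which summarizes its appendices. No proof here depends on a computation.

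## References

- [AK00] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134, 2000.
- [AKS11] P. Austrin, S. Khot, and M. Safra. Inapproximability of vertex cover and independent set in bounded degree graphs. *Theory of Computing*, 7:27–43, 2011. Theorem 1.2.
- [Ber00] P. Berman. A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs. *Nordic Journal of Computing*, 7(3):178–184, 2000.
- [BKNS12] N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan. Solving packing integer programs via randomized rounding with alterations. *Theory of Computing*, 8:533–565, 2012.
- [BSSX20] B. Brubach, K. A. Sankararaman, A. Srinivasan, and P. Xu. Algorithms to approximate column-sparse packing problems. *ACM Transactions on Algorithms*, 16(1), 2020.
- [Cha16] S. O. Chan. Approximation resistance from pairwise-independent subgroups. *Journal of the ACM*, 63(3), 2016. Theorem 1.4 in the version ECCC TR12-110.
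- [CMS07] C. Chekuri, M. Mydlarz, and F. B. Shepherd. Multicommodity demand flow in a tree and packing integer programs. *ACM Transactions on Algorithms*, 3(3), 2007.
- [Edm65] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards*, 69B:125–130, 1965.
- [Fer26] A. Ferudun. Fare zone assignment with hard cut budgets under bounded congestion. Preprint, 15 October 2026.
- [FLPP26] S. Fiorini, R. Luqué, P. Pabst, and B. Peis. Path-constrained packing on trees, 2026. arXiv:2611.21120.
- [FNSW11] M. Feldman, J. Naor, R. Schwartz, and J. Ward. Improved approximations for $k$-exchange systems. In *Algorithms – ESA 2011*, pages 784–798. Springer, 2011.
- [HKP+25] M. Hoefer, L. Kauther, P. Pabst, B. Peis, and K. V. Tran. Fare zone assignment on trees, 2025. arXiv:2512.19493.
- [Hoc83] D. S. Hochbaum. Efficient bounds for the stable set, vertex cover and set packing problems. *Discrete Applied Mathematics*, 6:243–254, 1983.
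- [Kha80] L. G. Khachiyan. Polynomial algorithms in linear programming. *USSR Computational Mathematics and Mathematical Physics*, 20(1):53–72, 1980.
- [Mes06] J. Mestre. Greedy in approximation algorithms. In *Algorithms – ESA 2006*, pages 528–539. Springer, 2006.
- [RSW25] T. Rothvoss, L. Sanità, and R. Weismantel. Combinatorial optimization. *Oberwolfach Reports*, 21(4):2949–3000, 2025. Report No. 50/2024.
- [Tut54] W. T. Tutte. A short proof of the factor theorem for finite graphs. *Canadian Journal of Mathematics*, 6:347–352, 1954.
- [Zuc07] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3:103–128, 2007.
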